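\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Barycentric Registration: A Factor-Two Reduction\\ from Low-Rank Optimal Transport to Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low-rank optimal transport (OT) asks for the cheapest transport plan of nonnegative rank at most $K$. Schmidt, Halmos and Raphael reduced this NP-hard problem to clustering by registering the two datasets along an optimal full-rank plan. For kernel costs, such as the squared Euclidean cost, their reduction loses a factor $1+\gamma+\sqrt{2\gamma}\le 2+\sqrt2$, where $\gamma\in[0,1]$ is the ratio of the full-rank optimum to the rank-$K$ optimum. We show that this factor is exact for their registration, and that another registration does better. \emph{Barycentric registration} is computed by convex quadratic programming and loses only $1+\min\{1,\sqrt{2\gamma}\}\le2$, for every rank and arbitrary marginals. It turns any $\alpha$-approximation for $K$-means into a $(1+\alpha)$-approximation for low-rank OT. For general metrics we lower the loss of the original reduction from $2+\gamma$ to the exact value $3/2+\gamma$. Finally, for each fixed rank we give a polynomial-time $(1+\epsilon)$-approximation of hard low-rank OT for all metric and kernel costs.
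\end{abstract}

\section{Introduction}

Optimal transport aligns two datasets by moving the mass of one onto the other at least cost. Low-rank OT requires the mass to pass through $K$ latent components, so that a solution clusters both datasets while aligning them. It was introduced for its statistical benefits \cite{forrow,scp}, and it contains $K$-means as the case of two identical datasets \cite{sc}. It is therefore NP-hard, and the standard solvers use local optimization \cite{scp,frlc,jm}.

Schmidt, Halmos and Raphael \cite{shr} obtained approximation guarantees by \emph{transport clustering}. They match the datasets by an optimal permutation, a step called Monge registration, and then cluster the matched pairs. Their main result (Theorem~4.1 there) bounds the loss of this reduction by $1+\gamma$ for metrics of negative type, by $1+\gamma+\sqrt{2\gamma}$ for kernel costs, and by $1+\gamma+\rho\le2+\gamma$ for general metrics. The parameters $\gamma,\rho\in[0,1]$ are recalled in Section~\ref{sec:background}. With the cluster sizes prescribed, they also show that Monge registration can lose a factor $2$ for the Euclidean cost and $3$ for its square. We know of no later improvement of these bounds.

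\paragraph{Contributions.}
For kernel costs we replace the Monge map by the minimizer of a convex quadratic program. This lowers the worst-case loss from $2+\sqrt2$ to $2$, and a tuned version loses $1+\sqrt{2\gamma}$. The improvement is strict for every $\gamma>0$. It cannot be obtained from Monge registration, whose worst-case loss we show to be exactly $1+\gamma+\sqrt{2\gamma}$. The new bounds also cover soft assignments and arbitrary marginals, for which \cite{shr} proves no guarantee. The clustering step can be carried out by ordinary $K$-means, which gives a polynomial-time $4.70$-approximation for unweighted data with unrestricted rank and dimension.

For general metrics we show that Monge registration loses at most $1+\gamma+\min\{1/2,2\rho/3\}$, and that $3/2+\gamma$ is attained in the limit. For fixed $K$, we replace all three factors of \cite{shr} by $1+\epsilon$. The one case in which we do not improve their main theorem is that of negative-type metrics with unbounded $K$.

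Registration, and the device of averaging the two registered versions of an optimal solution, come from \cite{shr}. Our penalty is the barycentric cost of weak optimal transport \cite{grst}, applied in both directions. A different, Laplacian, penalty is used in \cite{lapot} to encourage cluster structure in a plan. Our fixed-rank scheme uses exhaustive sampling \cite{akk}, which was applied to metric min-sum clustering in \cite{fkkr}; see \cite{klrsz} for recent work on that problem.

\section{Background}\label{sec:background}

Let $X=\{x_1,\dots,x_n\}$ and $Y=\{y_1,\dots,y_m\}$ carry positive probability weights $a$ and $b$, and let $C_{ij}=c(x_i,y_j)$. Points may be repeated, and copies count as distinct elements.

\paragraph{Optimal Transport.}
Let $\Pi(a,b)$ be the set of nonnegative matrices with row sums $a$ and column sums $b$. A plan $P\in\Pi(a,b)$ costs $M(P)=\sum_{i,j}C_{ij}P_{ij}$. We write $P^\star$ for an optimal plan and $M^\star$ for its cost.

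A \emph{kernel cost} has the form $c(x,y)=|\phi(x)-\phi(y)|^2$, where $\phi$ maps into $\R^d$ and $|\cdot|$ is the Euclidean norm. For such costs we identify each point with its feature vector. By Schoenberg's theorem \cite{schoenberg}, a finite metric is of \emph{negative type} exactly when it is also a kernel cost.

\paragraph{Low-rank Optimal Transport.}
A feasible pair consists of $Q\in\Pi(a,g)$ and $R\in\Pi(b,g)$ for some probability vector $g\in\R^K$. Its cost is
\[
\J(Q,R)=M\bigl(Q\diag(1/g)R^\top\bigr),
\]
with empty components omitted. The \emph{soft} problem minimizes $\J$ over all feasible pairs. The \emph{hard} problem, which is the one analyzed in \cite{shr}, has $n=m$ and uniform weights, and restricts the entries of $Q,R$ to $\{0,1/n\}$. A hard pair is a pair of partitions $(X_k),(Y_k)$ with $|X_k|=|Y_k|=n_k$, and
\[
n\J=\sum_k\frac{S(X_k,Y_k)}{n_k},\qquad S(U,W)=\sum_{x\in U}\sum_{y\in W}c(x,y),\qquad S(U)=S(U,U).
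\]
In either setting $\OPT$ is the optimal value and $\gamma=M^\star/\OPT\in[0,1]$. For a fixed optimal hard pair, the asymmetry coefficient is
\[
\rho=\max_k\frac{\min\{S(X_k),S(Y_k)\}}{\max\{S(X_k),S(Y_k)\}}.
\]
We read $0/0$ as $0$ throughout.

\paragraph{Registration.}
Any plan $P\in\Pi(a,b)$ completes a single factor to a feasible pair through
\[
R_P(Q)=P^\top\diag(1/a)Q,\qquad Q_P(R)=P\diag(1/b)R .
\]
The \emph{registered value} of $P$ is
\begin{equation}\label{eq:reg}
\Reg(P)=\min\Bigl\{\min_Q\J(Q,R_P(Q)),\ \min_R\J(Q_P(R),R)\Bigr\},
\end{equation}
where in the hard setting the free factor must be hard. Each inner minimum is a generalized $K$-means problem on one dataset. If $nP$ is the matrix of a permutation $\sigma$, the two minima agree and we write $\Reg(\sigma)$. The main theorem of \cite{shr} bounds $\Reg(\sigma^\star)/\OPT$ for an optimal permutation $\sigma^\star$.

\section{Barycentric Registration}

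Monge registration uses the cheapest plan, but the quantity that matters is the cost after clustering. This suggests a question.
\begin{quote}
\emph{Can a plan that costs more than the Monge map, and is still efficiently computable, be a provably better input to clustering?}
\end{quote}
For kernel costs it can. Define the \emph{drift} of a plan as $B(P)=(u,v)$, where
\[
u_i=x_i-\frac1{a_i}\sum_jP_{ij}y_j,\qquad v_j=y_j-\frac1{b_j}\sum_iP_{ij}x_i,\qquad
\|B(P)\|^2=\sum_ia_i|u_i|^2+\sum_jb_j|v_j|^2 .
\]
Lemma~\ref{lem:identity} shows that the cost of a registered clustering depends on $P$ only through $M(P)$ and $B(P)$. Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\|B(P)\|^2\le 2M(P),
\end{equation}
with equality for permutations. A plan that splits mass can have much smaller drift, because displacements in opposite directions cancel. For $\lambda>0$, a \emph{barycentric registration} is any
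\begin{equation}\label{eq:qp}
P_\lambda\in\argmin_{P\in\Pi(a,b)}\ M(P)+\frac\lambda2\|B(P)\|^2 .
\end{equation}
Since $B$ is affine, this is a convex quadratic program. It does not involve $K$.

Splitting mass does no harm in the hard setting. By Birkhoff's theorem, $nP$ can be written in polynomial time as a convex combination of at most $n^2$ permutations $\sigma_l$, with weights $\omega_l$. Both objectives in \eqref{eq:reg} are linear in $P$, so
\begin{equation}\label{eq:birkhoff}
\sum_l\omega_l\Reg(\sigma_l)\le\Reg(P).
\end{equation}
Thus a bound on $\Reg(P)$ holds in expectation for one random permutation, and surely for the best permutation in the list. In the same way, given a hard $Q$, the best $\sigma_l$ completes it to a hard pair of cost at most $\J(Q,R_P(Q))$, and similarly for $R$. We call this step \emph{rounding}.

The following algorithm replaces \eqref{eq:reg} by two ordinary $K$-means problems.

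\begin{center}
\fbox{\begin{minipage}{0.93\linewidth}
\textbf{Algorithm 1} (parameter $\lambda>0$).
\begin{enumerate}
\item \textbf{Transport.} Compute $P=P_\lambda$ and its drift $(u,v)$.
\item \textbf{Clustering.} Run $K$-means on the points $\tilde x_i=x_i-u_i/2$ with weights $a$. Set $\hat Q_{ik}=a_i$ if $i$ is in cluster $k$, and $\hat Q_{ik}=0$ otherwise. Obtain $\hat R$ likewise from $\tilde y_j=y_j-v_j/2$ and $b$.
\item \textbf{Output.} Return the cheaper of $(\hat Q,R_P(\hat Q))$ and $(Q_P(\hat R),\hat R)$. In the hard setting, round it.
\end{enumerate}
\end{minipage}}
\end{center}

\section{Theoretical Results}

\paragraph{Approximation of low-rank optimal transport by registration.}
Our main theorem bounds the loss of the reduction at every rank. Proofs are deferred to Appendix~\ref{app}.

\begin{theorem}\label{thm:main}
Let $K\ge1$.
\begin{enumerate}
\item[(i)] \emph{(Kernel Costs.)} In both the hard and the soft setting, the choice $\lambda=1$ gives
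\begin{equation}\label{eq:two}
\Reg(P_1)\le\min\bigl\{2,\ 1+\gamma+\sqrt{2\gamma}\bigr\}\cdot\OPT .
\end{equation}
For every $\lambda>0$,
\begin{equation}\label{eq:tuned}
\Reg(P_\lambda)\le\Bigl(1+t+\frac{\gamma}{2t}\Bigr)\OPT,\qquad t=\frac1{2\lambda}+\frac1{2(\lambda+1)} .
\end{equation}
In particular, some $\lambda$ satisfies $\Reg(P_\lambda)\le\bigl(1+\min\{1,\sqrt{2\gamma}\}\bigr)\OPT$.
\item[(ii)] \emph{(General Metrics.)} In the hard setting, every optimal permutation satisfies
\[
\Reg(\sigma^\star)\le\Bigl(1+\gamma+\min\Bigl\{\frac12,\frac{2\rho}3\Bigr\}\Bigr)\OPT .
\]
\end{enumerate}
\end{theorem}

The single plan $P_1$ is within a factor $2$ at all ranks simultaneously. The best $\lambda$ depends on the unknown $\gamma$, but a short search suffices. As a function of $1/\lambda\in[0,1]$, the parameter $t$ is $1$-Lipschitz and increases from $0$ to $3/4$. Hence one of $\lambda=L/1,L/2,\dots,L/L$ has $t\in[\sqrt{\gamma/2},\sqrt{\gamma/2}+1/L]$, and it loses at most $1+\sqrt{2\gamma}+1/L$. The proof preserves the cluster masses, so the theorem also holds when $g$ is prescribed on both sides.

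The next result shows that the Monge map had to be replaced, and that the factors $2$ and $3/2+\gamma$ are exact for the registrations above. The cluster sizes are unconstrained.

\begin{proposition}\label{prop:lower}
Fix $\gamma_0\in(0,1)$. Each of the following holds along some sequence of hard instances with $K=4$.
\begin{enumerate}
\item[(a)] The cost is squared Euclidean in $\R^2$, $\gamma\to\gamma_0$, and $\Reg(\sigma^\star)/\OPT\to1+\gamma_0+\sqrt{2\gamma_0}$ for every optimal $\sigma^\star$.
\item[(b)] The cost is squared Euclidean in $\R^2$, and $\inf_{\lambda>0}\Reg(P_\lambda)/\OPT\to2$.
\item[(c)] The cost is a metric, $\gamma\to\gamma_0$, $\sigma^\star$ is unique, and $\Reg(\sigma^\star)/\OPT\to3/2+\gamma_0$.
\end{enumerate}
\end{proposition}

\paragraph{Guarantees from $K$-means and $K$-medians solvers.}
Theorem~\ref{thm:main}, like its counterpart in \cite{shr}, concerns the optimum of the registered problem. We now allow a black-box clustering algorithm with approximation ratio $\alpha\ge1$.

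\begin{theorem}\label{thm:alg}
In both the hard and the soft setting, the following approximation ratios hold for low-rank OT.
\begin{enumerate}
\item[(i)] \emph{(Kernel Costs.)} With an $\alpha$-approximation for $K$-means, Algorithm~1 with $\lambda=\alpha$ has ratio $1+\alpha$. The best output over $\lambda=\alpha L/l$, $l=1,\dots,L$, has ratio
\[
\alpha+\min\Bigl\{1,\ \sqrt{2\alpha\gamma}+\frac\gamma4+\frac1L\Bigr\}.
\]
\item[(ii)] \emph{(Metrics of Negative Type.)} Apply an $\alpha$-approximation for $K$-means to the feature vectors of $X$ and of $Y$, and complete each clustering by $P^\star$. The cheaper pair has ratio $\alpha+\gamma$.
\item[(iii)] \emph{(General Metrics.)} Apply an $\alpha$-approximation for $K$-medians to $X$, with candidate centers $X\cup Y$, and complete by $P^\star$. This has ratio $2\alpha+\gamma$.
\end{enumerate}
In the hard setting, $P^\star$ is taken to be a permutation plan.
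\end{theorem}

The corresponding ratios in Theorem~4.3 of \cite{shr} are $\alpha(1+\gamma+\sqrt{2\gamma})$, $\alpha(2+2\gamma)$ and $\alpha(2+2\gamma+2\rho)$, the last two with a $K$-medians solver. Parts (ii) and (iii) are small refinements of their argument, whereas part (i) relies on the new registration.

Anand et al.\ \cite[Theorem~1.1]{anand} give a randomized polynomial-time $(3+\ln2+\epsilon)$-approximation for Euclidean $K$-means. Part (i) then gives a randomized polynomial-time ratio $4+\ln2+\epsilon<4.70$ for the squared Euclidean cost with uniform weights, with $K$ and $d$ part of the input. With the same solver, the worst-case bound of \cite{shr} is about $12.6$ as stated, and about $7.4$ if the free parameter in its proof is re-optimized.

\paragraph{An approximation scheme for fixed rank.}
When $K$ is constant, the loss can be made arbitrarily small. The hypothesis below holds for all kernel costs, and for all metrics because the square root of a metric is a metric.

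\begin{theorem}\label{thm:ptas}
Suppose $\sqrt c$ is a pseudometric on $X\cup Y$, and let $\epsilon\in(0,1]$. A hard pair of cost at most $(1+\epsilon)\OPT$ can be computed deterministically from $C$ by solving $n^{O(K^3/\epsilon^2)}$ assignment problems of size $n$.
\end{theorem}

Any permutation $\sigma$ that matches the parts of this pair has $\Reg(\sigma)\le(1+\epsilon)\OPT$. No such scheme can be polynomial in $K$ unless $\mathrm P=\mathrm{NP}$. Indeed, for $X=Y$ the problem is Euclidean $K$-means \cite{sc}, which is NP-hard to approximate within some constant greater than $1$ \cite{acks}.

\paragraph{Complexity Analysis.}
Program \eqref{eq:qp} has $nm$ variables. For rational features, weights and $\lambda$, it can be solved exactly in polynomial time, as can every rational convex quadratic program \cite{ktk}. Algorithm~1 adds two $K$-means calls and, in the hard setting, one Birkhoff decomposition. Unlike Monge registration, it uses the geometry within each dataset as well as $C$. Theorem~\ref{thm:ptas} is of theoretical interest only, and we report no experiments.

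\section*{Impact Statement}
The results are mathematical, and we foresee no direct societal risk from them.

\appendix
\section{Appendix}\label{app}

\subsection{Approximation guarantees for registration}

We begin with kernel costs. Given a feasible pair $(Q,R)$, draw a triple $(k,i,j)$ with probability $Q_{ik}R_{jk}/g_k$. Then $i\sim a$ and $j\sim b$, and they are independent given $k$. Put $\mu_k=\E[x_i\mid k]$ and $\nu_k=\E[y_j\mid k]$.

We work with random vectors in $\R^d\times\R^d$ under the $L^2$ inner product. A drift $(u,v)$ is identified with the random vector $(u_i,v_j)$, which preserves norms and inner products. Define
\[
r=(x_i-\mu_k,\ y_j-\nu_k),\qquad \delta=(\mu_k-\nu_k,\ \nu_k-\mu_k),\qquad V=\|r\|^2,\qquad D=\E|\mu_k-\nu_k|^2 .
\]
Conditioning on $k$ gives
\begin{equation}\label{eq:basic}
\J(Q,R)=V+D,\qquad \ip r\delta=0,\qquad \|\delta\|^2=2D .
\end{equation}

The first lemma computes the cost of a registered clustering exactly.

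\begin{lemma}\label{lem:identity}
For every plan $P$ with drift $(u,v)$ and every feasible pair $(Q,R)$,
\begin{equation}\label{eq:oneside}
\J(Q,R_P(Q))=M(P)+2\E|x_i-\mu_k|^2-2\E\ip{x_i-\mu_k}{u_i},
\end{equation}
and symmetrically for $R$. Consequently,
\begin{equation}\label{eq:twoside}
\tfrac12\bigl[\J(Q,R_P(Q))+\J(Q_P(R),R)\bigr]=M(P)+V-\ip{B(P)}r .
\end{equation}
\end{lemma}

\begin{proof}
Given $(k,i)$, independently draw $i'$ with probability $Q_{i'k}/g_k$ and $j'$ with probability $P_{ij'}/a_i$. Then $(i,j')$ has law $P$, and $(i',j')$ has law $Q\diag(1/g)R_P(Q)^\top$. Write
\[
x_{i'}-y_{j'}=(x_{i'}-\mu_k)+(x_i-y_{j'})-(x_i-\mu_k).
\]
The first term has mean zero given $(k,i,j')$, and it has the same second moment as the third. The second term has second moment $M(P)$, and its mean given $(k,i)$ is $u_i$. Expanding the square proves \eqref{eq:oneside}. Averaging with the symmetric identity proves \eqref{eq:twoside}.
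\end{proof}

For the rest of the kernel argument, let $(Q,R)$ be optimal, so that $V+D=\OPT$. Write $P=P_\lambda$, $B=B(P)$ and $B^\star=B(P^\star)$. By \eqref{eq:twoside} and \eqref{eq:jensen},
\begin{equation}\label{eq:start}
\Reg(P)\le M(P)+V-\ip Br,\qquad \|B^\star\|^2\le2M^\star .
\end{equation}
The key step is to test the optimality of $P$ against the unknown low-rank plan. This produces the term $\ip Br$ with the opposite sign.

\begin{lemma}\label{lem:vi}
For every $\theta\in[0,1]$,
\[
M(P)+\lambda\|B\|^2\le\theta\,\OPT+(1-\theta)M^\star+\lambda\theta\ip B{r+\delta}+\lambda(1-\theta)\ip B{B^\star}.
\]
\end{lemma}

\begin{proof}
For any $T\in\Pi(a,b)$, the derivative of the objective in \eqref{eq:qp} at $P$ in the direction $T-P$ is nonnegative. That is,
\[
M(P)+\lambda\|B\|^2\le M(T)+\lambda\ip B{B(T)} .
\]
Taking $T=P^\star$ gives the case $\theta=0$. Now take $T=Q\diag(1/g)R^\top$, which is the law of $(i,j)$. Its drift has components $\E[x_i-\nu_k\mid i]$ and $\E[y_j-\mu_k\mid j]$, while $r+\delta=(x_i-\nu_k,\ y_j-\mu_k)$. The first component of $B$ depends only on $i$, and the second only on $j$. Hence $\ip B{B(T)}=\ip B{r+\delta}$, which gives the case $\theta=1$. The general case is a convex combination of these two.
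\end{proof}

We will use Young's inequality in the form
\begin{equation}\label{eq:young}
\ip Bw\le\zeta\|B\|^2+\frac{\|w\|^2}{4\zeta},\qquad\zeta>0 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main} (Kernel Costs)]
Let $\lambda=1$. Lemma~\ref{lem:vi} with $\theta=1$, together with \eqref{eq:start} and \eqref{eq:young}, gives
\[
\Reg(P)\le\OPT+V+\ip B\delta-\|B\|^2\le\OPT+V+\frac D2\le2\,\OPT .
\]
For the other bound in \eqref{eq:two} we may assume $\gamma\le1/2$, since otherwise it exceeds $2$. Put $\beta=\|B\|$ and $s=\sqrt{2M^\star}\le\sqrt{\OPT}$. Lemma~\ref{lem:vi} with $\theta=0$ gives $M(P)\le M^\star+\beta(s-\beta)$. Since $M(P)\ge M^\star$, this forces $\beta\le s$. Therefore
\[
\Reg(P)\le M^\star+\beta(s-\beta)+\OPT+\beta\sqrt{\OPT}\le M^\star+\OPT+s\sqrt{\OPT},
\]
which completes the proof of \eqref{eq:two}.

For general $\lambda$, put $\kappa=\lambda/(1+\lambda)$ and $\theta=1-\kappa$, so that $\lambda\theta=\kappa$. Lemma~\ref{lem:vi} and \eqref{eq:start} give
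\[
\Reg(P)\le(1-\kappa)\OPT+\kappa M^\star+V+\ip B{\kappa\delta-(1-\kappa)r}+\ip B{\lambda\kappa B^\star}-\lambda\|B\|^2 .
\]
Apply \eqref{eq:young} with $\zeta=\kappa/2$ to the first inner product and with $\zeta=\lambda-\kappa/2$ to the second. The terms in $\|B\|^2$ cancel. By \eqref{eq:basic} and \eqref{eq:start},
\[
\Reg(P)\le(1-\kappa)\OPT+\Bigl(1+\frac{(1-\kappa)^2}{2\kappa}\Bigr)V+\kappa D+\Bigl(\kappa+\frac{\lambda^2\kappa^2}{2\lambda-\kappa}\Bigr)M^\star .
\]
The coefficient of $D$ is at most that of $V$. Also $\lambda=\kappa/(1-\kappa)$ gives $\lambda^2\kappa^2/(2\lambda-\kappa)=\kappa^3/(1-\kappa^2)$. Hence
\[
\Reg(P)\le\Bigl(1+\frac{1-\kappa^2}{2\kappa}\Bigr)\OPT+\frac{\kappa}{1-\kappa^2}M^\star .
\]
This is \eqref{eq:tuned}, because $(1-\kappa^2)/(2\kappa)=t$. As $\lambda$ varies, $t$ takes every positive value. For $\gamma>0$, the choice $t=\sqrt{\gamma/2}$ gives the factor $1+\sqrt{2\gamma}$. For $\gamma=0$, use \eqref{eq:two}.
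\end{proof}

For metrics, \cite{shr} assigns every Monge pair to the optimal cluster of its $X$-endpoint, or every pair to that of its $Y$-endpoint. We gain by using each kind of endpoint half of the time within every cluster.

\begin{lemma}\label{lem:halves}
Let $c$ be a metric. Let $U=U'\sqcup U''$ and $W=W'\sqcup W''$ satisfy $|U'|=|W''|$, $|U''|=|W'|$ and $\bigl||U'|-|U''|\bigr|\le1$. Then
\[
S(U'\sqcup W')+S(U''\sqcup W'')\le2S(U,W)+\min\bigl\{S(U,W),\ \tfrac23S(U),\ \tfrac23S(W)\bigr\}.
\]
\end{lemma}

\begin{proof}
Let $A,A'$ be finite sets. Sum $c(x,x')\le c(x,y)+c(y,x')$ over distinct $x,x'\in A$ and all $y\in A'$ to get $|A'|\,S(A)\le2(|A|-1)S(A,A')$. Since $S(A)=0$ when $|A|\le1$, it follows that
\begin{equation}\label{eq:tri}
S(A)\le2S(A,A')\ \text{ if }|A|-1\le|A'|,\qquad S(A)\le S(A,A')\ \text{ if }2(|A|-1)\le|A'| .
\end{equation}
Put $Z=S(W')+S(W'')$. The left side of the lemma equals
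\[
S(U')+S(U'')+2S(U',W')+2S(U'',W'')+Z .
\]
By \eqref{eq:tri}, $S(U')\le2S(U',W'')$ and $S(U'')\le2S(U'',W')$. So the left side is at most $2S(U,W)+Z$.

The second part of \eqref{eq:tri} gives $Z\le S(W',U)+S(W'',U)=S(U,W)$. The first part gives $Z\le4S(W',W'')$, and hence $S(W)=Z+2S(W',W'')\ge\frac32Z$. Exchanging $U$ and $W$ gives the remaining bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} (General Metrics)]
Relabel $Y$ so that $\sigma^\star$ is the identity, and let $(X_k),(Y_k)$ be optimal. For each $k$, pair the points of $X_k$ among themselves, and likewise those of $Y_k$. If $n_k$ is odd, pair the two leftover points with each other. This is a perfect matching of $X\sqcup Y$, and the pairs $\{x_i,y_i\}$ form another.

The union of two perfect matchings is bipartite. We may therefore color the points red and blue so that every pair in either matching receives both colors. The red parts $X_k',Y_k'$ and the blue parts $X_k'',Y_k''$ then satisfy the hypotheses of Lemma~\ref{lem:halves}.

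Let $w_i$ be the red point of $\{x_i,y_i\}$, and let $I_k=\{i:w_i\in X_k'\sqcup Y_k'\}$. These sets partition $\{1,\dots,n\}$, and $|I_k|=n_k$. We have
\[
c(x_i,y_j)\le c(x_i,w_i)+c(w_i,w_j)+c(w_j,y_j),\qquad c(x_i,w_i)+c(w_i,y_i)=c(x_i,y_i).
\]
Sum over $i,j\in I_k$, divide by $n_k$, and sum over $k$ to get
\[
n\Reg(\sigma^\star)\le nM^\star+\sum_k\frac{S(X_k'\sqcup Y_k')}{n_k}.
\]
The same holds for the blue points. Averaging the two bounds and applying Lemma~\ref{lem:halves} gives
\[
n\Reg(\sigma^\star)\le nM^\star+n\,\OPT+\sum_k\frac1{n_k}\min\bigl\{\tfrac12S(X_k,Y_k),\ \tfrac13S(X_k),\ \tfrac13S(Y_k)\bigr\}.
\]
Finally, $\min\{S(X_k),S(Y_k)\}\le\rho\max\{S(X_k),S(Y_k)\}\le2\rho\,S(X_k,Y_k)$ by \eqref{eq:tri}.
\end{proof}

We turn to the guarantees with black-box solvers.

\begin{proof}[Proof of Theorem~\ref{thm:alg} (Kernel Costs)]
For any factor $Q$, the $K$-means distortion of the points $\tilde x_i$ under $Q$ is
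\[
\E\bigl|\tilde x_i-\E[\tilde x_i\mid k]\bigr|^2=\E|x_i-\mu_k|^2-\E\ip{x_i-\mu_k}{u_i}+\tfrac14\E\bigl|u_i-\E[u_i\mid k]\bigr|^2 .
\]
By \eqref{eq:oneside}, $\J(Q,R_P(Q))$ is at most $M(P)$ plus twice this distortion. The same holds on the side of $Y$. Let $\Delta$ be the sum of the two optimal distortions in Step~2. A minimum is at most an average, and rounding does not increase cost. So the output has cost $\mathrm{ALG}\le M(P)+\alpha\Delta$.

To bound $\Delta$, return to an optimal pair $(Q,R)$ and use the centers $z_k=(\mu_k+\nu_k)/2$ on both sides. Sending each point to its nearest center costs no more than sending it to the random center $z_k$. Hence
\begin{align*}
\Delta\le\bigl\|r+\tfrac12\delta-\tfrac12B\bigr\|^2
&=V+\tfrac12D-\ip B{r+\delta}+\tfrac12\ip B\delta+\tfrac14\|B\|^2\\
&\le\OPT-\ip B{r+\delta}+\tfrac12\|B\|^2,
\end{align*}
where we used $\ip B\delta\le\frac12\|B\|^2+D$.

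Let $\lambda=\alpha/\theta$ with $\theta\in(0,1]$. Apply Lemma~\ref{lem:vi}, and then \eqref{eq:young} with $\zeta=\lambda-\alpha/2$:
\begin{align*}
\mathrm{ALG}&\le(\alpha+\theta)\OPT+(1-\theta)M^\star+(\lambda-\alpha)\ip B{B^\star}-\bigl(\lambda-\tfrac\alpha2\bigr)\|B\|^2\\
&\le(\alpha+\theta)\OPT+\Bigl[1-\theta+\frac{\alpha(1-\theta)^2}{\theta(2-\theta)}\Bigr]M^\star .
\end{align*}
For $\theta=1$ this is $(1+\alpha)\OPT$. In general, since $\alpha\ge1$, the bracket satisfies
\[
\frac\alpha{2\theta}+1-\theta-\alpha\Bigl(1-\frac1{2(2-\theta)}\Bigr)\le\frac\alpha{2\theta}-\theta+\frac1{2(2-\theta)}\le\frac\alpha{2\theta}+\frac14 .
\]
Put $\theta_0=\sqrt{\alpha\gamma/2}$. If $\theta_0\le1$, some $\theta=l/L$ lies in $[\theta_0,\theta_0+1/L]$, and it gives ratio at most $\alpha+\sqrt{2\alpha\gamma}+\gamma/4+1/L$. If $\theta_0>1$, the minimum in the statement equals $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg} (Metric Costs)]
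Use the random indices from the proof of Lemma~\ref{lem:identity}, for a factor $\hat Q$ and the plan $P^\star$. The triangle inequality gives
\[
\J(\hat Q,R_{P^\star}(\hat Q))\le M^\star+\E\,c(x_{i'},x_i).
\]
For a metric of negative type, the last term is twice the $K$-means distortion of $\hat Q$ in feature space. The optimal distortions of $X$ and $Y$ sum to at most $V\le\OPT$. Averaging over the two sides proves (ii).

For a general metric, the last term is at most twice the $K$-medians cost of $\hat Q$. Given an optimal $(Q,R)$, choose $z_k\in Y$ to minimize $\sum_iQ_{ik}c(x_i,z_k)$. Averaging over $z_k=y_j$ with weights $R_{jk}/g_k$ shows that these centers have $K$-medians cost at most $\OPT$. This proves (iii).
\end{proof}

\subsection{Lower bounds for registration}

We prove the lower bounds in Proposition~\ref{prop:lower}. The matching upper bounds are Theorem~4.1 of \cite{shr} for (a), and Theorem~\ref{thm:main} for (b) and (c).

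\paragraph{Squared Euclidean Cost.}
Fix $0<h\le\sqrt2$. Take a square of side $2+h$, with corners $e_k$ indexed cyclically by $k\in\mathbb Z_4$. On the side from $e_k$ to $e_{k+1}$, place $x_k\in X$ at distance $1$ from $e_k$, and $y_k\in Y$ at distance $1$ from $e_{k+1}$. Call these eight points \emph{light}. Add $N$ copies of every corner to each dataset, so that $n=4N+4$, and let $N\to\infty$.

A light point has squared distance at least $1$ from every corner, and $|x_k-y_l|^2\ge2$ for $k\ne l$. So $c(x,y)$ is at least $h^2/2$ times the number of light points among $x,y$. Matching $x_k$ to $y_k$ and each corner to itself attains this bound, which gives $nM^\star=4h^2$. If $h<\sqrt2$, no other pairs attain it, so every optimal permutation matches $x_k$ to $y_k$.

Grouping $x_k$ and $y_{k-1}$ with the copies of $e_k$ contributes $(2N+2)/(N+1)=2$ to $n\J$. Thus $n\,\OPT\le8$. For lower bounds, note that every hard pair satisfies
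\begin{equation}\label{eq:centers}
n\J=\sum_k\Bigl(\sum_{x\in X_k}|x-\mu_k|^2+\sum_{y\in Y_k}|y-\mu_k|^2\Bigr).
\end{equation}
If $\sum_k\sum_{x\in X_k}|x-\mu_k|^2=O(1)$, then each corner is within $O(N^{-1/2})$ of some mean $\mu_k$. There are at most four means, so each mean is within $O(N^{-1/2})$ of a corner. Every light point then contributes at least $1-o(1)$ to \eqref{eq:centers}. Hence $n\,\OPT\to8$ and $\gamma\to h^2/2$.

For (a), take $h=\sqrt{2\gamma_0}$. A Monge-registered solution places $x_k$ and $y_k$ in the same cluster. For every corner $e$,
\[
|x_k-e|^2+|y_k-e|^2\ge1+(1+h)^2 .
\]
Since $n\Reg(\sigma^\star)$ is bounded, the observation about the means applies. It gives $n\Reg(\sigma^\star)\ge8(1+h+h^2/2)-o(1)$, as required.

For (b), take $h=\sqrt2$ and $p=1/(1+\sqrt2)$. Define a plan $T$ as follows, measuring mass in units of $1/n$. The point $x_k$ sends $p$ to $y_k$ and spreads $1-p$ evenly over the copies of $e_k$ in $Y$. Each copy of $e_k$ in $X$ sends $(1-p)/N$ to $y_{k-1}$ and the rest to its twin in $Y$. Then $nM(T)=8=nM^\star$.

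The drift of $T$ vanishes at light points, because $p\sqrt2=1-p$. At each of the $8N$ corner copies it has length at most $1/N$. Comparing $P_\lambda$ with $T$ in \eqref{eq:qp} gives $n\|B(P_\lambda)\|^2\le8/N$ for every $\lambda>0$.

By symmetry, assume that $\Reg(P_\lambda)$ is attained by a hard factor $Q$, and put $V_X=\E|x_i-\mu_k|^2$. By \eqref{eq:basic}, $V_X\le\Reg(P_\lambda)$, so we may assume $nV_X\le16$. The observation about the means then gives $nV_X\ge4-o(1)$. By \eqref{eq:oneside} and Cauchy--Schwarz,
\[
n\Reg(P_\lambda)\ge8+2\bigl(4-o(1)\bigr)-2\sqrt{16\cdot8/N}=16-o(1),
\]
uniformly in $\lambda$. This proves (b). \qed

\paragraph{General Metric Cost.}
Let $n=4N$, and give each index $i$ a label $\ell(i)\in\mathbb Z_4$, using each label $N$ times. Join $x_i$ to $y_i$ by an edge of length $\gamma_0$. Join $x_i$ to $y_j$ by an edge of length $1$ whenever $\ell(j)=\ell(i)+1$. Let $c$ be the shortest-path metric of this connected bipartite graph.

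We have $C_{ii}=\gamma_0$ and $C_{ij}\ge1$ for $i\ne j$. So the identity is the unique optimal permutation, and $M^\star=\gamma_0$. Pairing label $l$ in $X$ with label $l+1$ in $Y$ gives $\OPT\le1$. A co-cluster of size $q$ contains at most $q$ diagonal entries of $C$, so it contributes at least $q-1$ to $n\J$. Thus $\OPT\ge1-4/n$, and $\gamma\to\gamma_0$.

Let $i\ne j$. A simple path from $x_i$ to $y_j$ has an odd number of edges, and no two consecutive edges are short. If it has exactly one unit edge, it is either that edge alone, which requires $\ell(j)=\ell(i)+1$, or the path $x_i,y_i,x_j,y_j$ of length $1+2\gamma_0$, which requires $\ell(i)=\ell(j)+1$. Every other path has length at least $2+\gamma_0$. Hence $\frac12(C_{ij}+C_{ji})$ is at least $1+\gamma_0$, and it is at least $2+\gamma_0$ if the two labels have equal parity.

In any index set $I$, at least half of the ordered pairs, diagonal included, have labels of equal parity. Correcting for the diagonal gives
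\[
\sum_{i,j\in I}C_{ij}\ge\bigl(\tfrac32+\gamma_0\bigr)|I|^2-2|I| .
\]
Dividing by $|I|$ and summing over at most four clusters gives $\Reg(\sigma^\star)\ge\frac32+\gamma_0-8/n$. This proves (c). \qed

\subsection{Proof of the approximation scheme for fixed rank}

\begin{proof}[Proof of Theorem~\ref{thm:ptas}]
Put $s=\lceil(72K/\epsilon)^2\rceil$. The algorithm enumerates all size vectors $(n_1,\dots,n_K)$ with sum $n$, and all choices of $K$ lists of $s$ points of $Y$, with repetition. Let $\hat f_k(x)$ be the mean of $c(x,\cdot)$ over list $k$. For each choice, it first finds a labeling $\hat\tau:X\to\{1,\dots,K\}$ with the given sizes that minimizes $\hat F(\tau)=\sum_x\hat f_{\tau(x)}(x)$. It then finds the partition of $Y$ with the same sizes that minimizes the true cost against $\hat\tau$. Both steps are assignment problems. It returns the best pair over the at most $(n+1)^Kn^{Ks}$ choices.

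\emph{Setup.} Fix an optimal pair $(X_k),(Y_k)$, discard its empty clusters, and let $\tau^\star$ be its labeling of $X$. Consider only labelings $\tau$ with the same sizes as $\tau^\star$. Define
\[
f_k(x)=\frac1{n_k}\sum_{y\in Y_k}c(x,y),\qquad F(\tau)=\sum_xf_{\tau(x)}(x).
\]
Then $F(\tau)\ge F(\tau^\star)=n\,\OPT$. The second step of the algorithm returns a pair with $n\J\le F(\hat\tau)$, so it suffices to bound $F(\hat\tau)$ for one choice of lists.

Write $\mathsf d=\sqrt c$ and $\psi_k=\sqrt{f_k}$. The triangle inequality and Minkowski's inequality give
\begin{equation}\label{eq:mink}
|\psi_k(x)-\psi_k(x')|\le\mathsf d(x,x')\le\psi_k(x)+\psi_k(x').
\end{equation}
Let $z_k$ minimize $f_k$ over $X_k$. Put $z(x)=z_{\tau^\star(x)}$ and $p_x=\psi_{\tau^\star(x)}(x)$. By \eqref{eq:mink}, $\mathsf d(x,z(x))\le2p_x$.

\emph{Choosing the lists.} Draw the entries of list $k$ independently and uniformly from $Y_k$, and let $\Delta_k=\hat f_k-f_k$. For all $x,x',y$,
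\[
|c(x,y)-c(x',y)|\le\mathsf d(x,x')\bigl(\mathsf d(x,y)+\mathsf d(x',y)\bigr).
\]
By Minkowski's inequality and the formula for the variance of a sample mean, we can therefore write
\begin{equation}\label{eq:xi}
|\Delta_k(x)-\Delta_k(x')|=\xi_k(x,x')\,\mathsf d(x,x')\bigl(\psi_k(x)+\psi_k(x')\bigr),\qquad\E\,\xi_k(x,x')^2\le\frac1s .
\end{equation}
If the factor multiplying $\xi_k$ vanishes, so does the left side, and we set $\xi_k=0$. Define $\eta_1,\eta_2\ge0$ by
\[
\eta_1^2=\frac{\sum_xp_x^2\sum_k\xi_k(x,z(x))^2}{\sum_xp_x^2},\qquad\eta_2^2=\sum_{k,l}\xi_k(z_l,z_k)^2 .
\]
Then $\E\eta_1^2\le K/s$ and $\E\eta_2^2\le K^2/s$, so $\E[8\eta_1+16\eta_2]\le24K/\sqrt s\le\epsilon/3$. Fix lists for which $8\eta_1+16\eta_2\le\epsilon/3$.

\emph{A bound for all labelings.} Given $\tau$, put $q_x=\psi_{\tau(x)}(x)$ and $w_x=\psi_{\tau(x)}(z_{\tau(x)})$. The vectors $p,q,w$ all have Euclidean norm at most $\sqrt{F(\tau)}$. For $w$, this holds because $\sum_xw_x^2=\sum_kn_kf_k(z_k)\le F(\tau^\star)$.

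Let $k=\tau(x)$. By \eqref{eq:mink}, $\psi_k(z(x))\le q_x+2p_x$ and $\mathsf d(z(x),z_k)\le q_x+2p_x+w_x$. Applying \eqref{eq:xi} to the pairs $(x,z(x))$ and $(z(x),z_k)$ gives
\[
|\Delta_k(x)-\Delta_k(z_k)|\le4\,\xi_k(x,z(x))\,p_x(p_x+q_x)+\eta_2(q_x+2p_x+w_x)^2 .
\]
The number $E_0=\sum_kn_k\Delta_k(z_k)$ does not depend on $\tau$. Summing over $x$ and using Cauchy--Schwarz, we obtain
\[
|\hat F(\tau)-E_0-F(\tau)|\le(8\eta_1+16\eta_2)F(\tau)\le\tfrac\epsilon3F(\tau)
\]
for every $\tau$. Since $\hat\tau$ minimizes $\hat F$,
\[
\bigl(1-\tfrac\epsilon3\bigr)F(\hat\tau)\le\hat F(\hat\tau)-E_0\le\hat F(\tau^\star)-E_0\le\bigl(1+\tfrac\epsilon3\bigr)n\,\OPT .
\]
For $\epsilon\le1$ we have $(1+\epsilon/3)/(1-\epsilon/3)\le1+\epsilon$, which finishes the proof.
\end{proof}

\end{document}
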